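# Random AND/OR Circuits Are Exactly Learnable Under the Uniform Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract:** We show that a random layered circuit of AND and OR gates, monotone or not, can be reconstructed exactly in polynomial time from uniform random examples. Gates may be shared by polynomially many parents, and the learner sees only the output bit. The result holds for every depth $d=o(\log n/\log\log n)$, provided that the output is roughly balanced and that each fan-in above the bottom layer is polynomially large and polynomially smaller than the width of the layer below. The exponent of the running time does not depend on $d$. In particular, random $\mathsf{AC}^0$ circuits of every depth in this model are efficiently learnable. By a separate argument we learn random Talagrand DNF formulas in polynomial time, which answers the average-case form of a question of Lee.

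**Key words and phrases:** computational learning theory, uniform-distribution learning, average-case analysis, bounded-depth circuits, monotone circuits

## 1 Introduction

### 1.1 Motivation and background

Circuits of polynomial size and constant depth can be learned from uniform random examples in quasipolynomial time [15]. Polynomial time is unlikely in the worst case. Kharitonov [13] ruled it out for large constant depth under a subexponential factoring assumption. Daniely and Vardi [7] ruled it out at depth three, assuming local pseudorandom generators of polynomial stretch. Even monotone DNF has recently been shown to have no efficient statistical query learner [8].

These lower bounds use carefully constructed targets, which leaves open whether typical circuits are hard. At depth two the question goes back to Aizenstein and Pitt [1]. Jackson and Servedio [12] learned random monotone DNF with $n^{2-\gamma}$ terms and random non-monotone DNF with $n^{3/2-\gamma}$ terms, by detecting pairs of variables that occur together in a term. They asked about larger sizes and about other random models, including models with dependencies. All polynomial sizes were later handled by Jackson, Lee, Servedio and Wan [11] and Sellie [17] in the monotone case, and by Sellie [18] in the non-monotone case.

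At greater depth, the classical positive results concern read-once formulas [9, 16], in which the inputs of every gate are independent. Random deep networks have been studied in other settings. Arora, Bhaskara, Ge and Ma [4] recover sparse generative networks layer by layer, observing a whole layer of outputs. Daniely, Srebro and Vardi [6] give an approximation scheme for random neural networks. There is also recent work on random quantum circuits [5]. We know of no earlier polynomial-time algorithm that learns random Boolean circuits with heavily shared gates from uniform examples, even at depth three.

Sharing causes two difficulties. The hidden gates are dependent, so there is no product distribution to work with above the inputs. Also, a gate affects the output through many parents at once, and these effects must be told apart.

### 1.2 Our results

Our model adds layers to the model of [12]. The first layer consists of $m_1$ random terms of length $k$. Each of the $m_\ell$ gates of layer $\ell\ge2$ takes $w_\ell$ random inputs from layer $\ell-1$. The layers alternate between AND and OR, and the last layer is a single gate. We assume that the parameters make the output roughly balanced, and that for some constants $c,\gamma>0$,
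$$m_\ell\le n^c,\qquad n^\gamma\le w_\ell\le n^{-\gamma}m_{\ell-1}.$$

Our main result, Theorem 3.14, applies to every depth $d=o(\log n/\log\log n)$. With high probability, our algorithm recovers every gate that has a path to the output, together with its set of inputs. It runs in time $n^{C}$, where $C$ depends only on $c$ and $\gamma$. For example, every hidden layer may have $n$ gates, with fan-in about $\sqrt n\log n$ above the first layer. Unfolding such a circuit gives a formula with $n^{\Omega(d)}$ leaves, while our running time is a fixed polynomial.

The algorithm proceeds upward. Suppose that layers $1,\dots,\ell$ are known, and let $A$ be a constant-size set of gates in layer $\ell$. We want to know whether they have a common parent. We select the examples at which each member of $A$ is controlled by its own input variable, and on these examples we correlate the label with the parity of $A$. A common parent gives a contribution of fixed sign and inverse polynomial size. Any other contribution needs many separate routes to the output, and each route costs a factor of about $n^{-\gamma}$. These estimates rest on Lemma 3.7, which shows that all small sets of gates in the circuit behave nearly independently.

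For $\ell=0$ our basic statistic is a Fourier coefficient, as in [12, 11]. Controlling a gate along a path is similar to the use of test paths by Angluin, Aspnes, Chen and Wu [3]. Their learner may set internal wires, whereas ours only selects among random examples.

Our second result concerns a setting outside the range above. Lee [14] asked whether monotone DNF with $2^k$ terms of length $k$ over only $k^2$ variables can be learned in time $2^{O(k)}$, in the worst case or for random terms. Theorem 4.3 answers the question for random terms.

Section 2 defines the model. Section 3 treats random circuits, Section 4 treats Lee's problem, and Section 5 lists open questions.

## 2 Preliminaries

It is convenient to use NOR gates throughout. Layer $0$ consists of the $2n$ literals over $x\in\{0,1\}^n$. For $1\le\ell\le d$, layer $\ell$ consists of $m_\ell$ gates, where $d\geq 2$ and $m_d=1$. A gate has value $1$ exactly when all of its children have value $0$. The gates choose their children independently, as follows.

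- A gate of layer $1$, called a *term*, chooses $w_1=k$ distinct variables uniformly. In the *monotone model* its children are their negations. In the *non-monotone model* each is negated independently with probability $1/2$.
- A gate of layer $\ell\ge2$ has $w_\ell$ wires, each leading to an independent uniform gate of layer $\ell-1$.

The gate of layer $d$ is the *root*, and $f$ is the function it computes. Negating the even layers gives the AND/OR circuit of Section 1.2. For $d=2$ and $m_1\ge nw_2^2$, the distribution of $1-f$ is within total variation distance $1/n$ of the random $w_2$-term DNF of [12]. Everything in Section 3 applies to both models.

A *node* is a gate or a literal, and $C(v)$ is the set of children of $v$. A gate *reads* $u$ if $u$ is its child, or if $u$ is a literal whose negation is its child. A gate is *live* if it has a path to the root. All literals count as live. For a set $U$ of variables, $[x]_U$ is the subcube of points that agree with $x$ outside $U$.

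### 2.1 Tail bounds

We use two standard bounds (see [2]).

**Chernoff bound.** Let $X$ be a sum of independent $[0,1]$-valued random variables with $\mathbf E X\le\mu$. Then $\Pr[|X-\mathbf EX|\ge\varepsilon\mu]\le2e^{-\varepsilon^2\mu/3}$ for $0<\varepsilon\le1$, and $\Pr[X\ge a]\le(e\mu/a)^a$ for $a\ge\mu$.

**Azuma bound.** A sum of $s$ martingale differences, each at most $\Delta$ in absolute value, exceeds $a>0$ with probability at most $\exp(-a^2/(2s\Delta^2))$.

### 2.2 The learning model

The learner knows the parameters of the model and receives independent examples $(x,f(x))$ with $x$ uniform. It *reconstructs* the circuit if it outputs the live gates and their sets of children, up to renaming of gates. Its hypothesis then equals $f$ on every input.

## 3 Learning random circuits

### 3.1 Interesting parameter settings

Fix constants $c\ge1$, $0<\gamma\le1$ and $0<\alpha\le1/2$, and a depth $d=d(n)=o(\log n/\log\log n)$. Define
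$$q_1=2^{-k},\qquad q_\ell=(1-q_{\ell-1})^{w_\ell}\quad(2\le\ell\le d).$$
Thus $q_\ell$ is the probability that a gate of layer $\ell$ would equal $1$ if nothing were shared. For normalization we also put $q_0=1$.

**Definition 3.1.** The parameters are *interesting* if $\alpha\le q_d\le1-\alpha$, all $m_\ell\le n^c$, and $n^\gamma\le w_\ell\le n^{-\gamma}m_{\ell-1}$ for $2\le\ell\le d$.

For the example in Section 1.2, take $k=\lfloor\frac12\log_2n\rfloor$, $w_\ell=\lceil k\ln2/q_{\ell-1}\rceil$ for $1<\ell<d$, and $w_d=\lceil1/q_{d-1}\rceil$. Then $q_\ell=(1+o(1))2^{-k}$ for $1\le\ell<d$, and $q_d\to1/e$.

From now on the parameters are interesting and $n$ is sufficiently large.

**Lemma 3.2.** *For $1\le\ell<d$,*
$$\alpha\le w_{\ell+1}q_\ell\le c\ln n,\qquad n^{-c}\le q_\ell\le cn^{-\gamma}\ln n,\qquad m_\ell q_\ell\ge\alpha n^\gamma.$$
*In particular $k=\Theta(\log n)$.*

*Proof.* Use downward induction, starting from $n^{-c}\le q_d\le1-\alpha$. The first pair of bounds follows from $1-q_{\ell+1}\le w_{\ell+1}q_\ell\le\ln(1/q_{\ell+1})$. The others follow from $n^\gamma\le w_{\ell+1}\le n^{-\gamma}m_\ell\le n^{c-\gamma}$. □

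We use the constants
$$r_0=\Big\lceil\frac{2c+2}\gamma\Big\rceil,\quad r_1=\Big\lceil\frac{c+2}\gamma\Big\rceil+1,\quad r=2r_0r_1,\quad h=\Big\lceil\frac{4cr}\gamma\Big\rceil,\quad M=2r_1h.$$
Implicit constants never depend on $d$. We write $X\lesssim X'$ for $X\le(\log n)^{O(d)}X'$, so the hidden factor is $n^{o(1)}$. A probability is *negligible* if it is $\exp(-\Omega(\ln^2n))$. A union of $n^{O(d)}$ such events still has negligible probability.

The *weight* $\mathrm{wt}(Y)$ of a set of nodes is the product of $q_{\mathrm{layer}(v)}$ over the gates $v\in Y$.

### 3.2 Properties of random circuits

We begin with the wiring. Put $\rho=4n^{-\gamma}\ln^2n$. For a gate $g$, let $\beta(g)$ be the total weight of the paths from $g$ up to the root, endpoints included.

**Lemma 3.3.** *With probability $1-O(1/n)$ the following hold.*

1. *Every gate of layer $\ell$ has at least $w_\ell/2$ distinct children.*
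2. *Two gates of layer $\ell\ge2$ have at most $\rho w_\ell$ common children. Two terms have fewer than $r_0$ common variables.*
3. *If $v$ is in layer $\ell\ge2$ and $u$ is in layer $\ell-2$, then at most $\rho w_\ell$ children of $v$ read $u$.*
4. *Every live gate $g$ has $\beta(g)\gtrsim n^{-c}$.*

*Proof.* Above layer 1, a wire repeats an earlier wire of its gate with conditional probability at most $n^{-\gamma}$. The same bound holds for hitting a child of another given gate. The Chernoff bound gives (1) and the first part of (2). The second part fails with probability at most $n^{2c}(k^2/n)^{r_0}=O(1/n)$.

For (3), the gates of layer $\ell-1$ read $u$ independently, each with probability at most $\max(n^{-\gamma},k/n)$. Except with negligible probability, at most a $\rho/2$ fraction of them do so. Now apply the Chernoff bound to the wires of $v$.

For (4), let $L_\ell$ be the number of live gates in layer $\ell$. Given the set of live gates of layer $\ell+1$, the number of live parents of a gate in layer $\ell$ is binomial, with a mean $\mu$ that is the same for all gates. Except with negligible probability, all these numbers lie in $[\mu/2,3\mu/2]$ if $\mu\ge\ln^2n$, and all are at most $2\ln^2n$ otherwise. So the nonzero ones are within a factor $2\ln^2n$ of each other. By (1) their sum is at least $L_{\ell+1}w_{\ell+1}/2$. Hence the minimum $\beta_\ell$ of $\beta$ over the live gates of layer $\ell$ satisfies
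$$L_\ell\beta_\ell\ge\frac{q_\ell w_{\ell+1}}{4\ln^2n}\,L_{\ell+1}\beta_{\ell+1}.$$
Since $L_d\beta_d=q_d\ge\alpha$, Lemma 3.2 gives $\beta_\ell\gtrsim1/L_\ell\ge n^{-c}$. □

For a constant $b$, a set of nodes is *$b$-thin* if it has at most $b$ nodes in each layer. An *extension* of a set $Y_0$ of gates is a set of gates $Y\supseteq Y_0$ in which every member of $Y\setminus Y_0$ has a parent in $Y$.

**Lemma 3.4.** *Assume the conclusions of Lemma 3.3. Let $b$ and $s\ge0$ be constants, and let $D$ be a $b$-thin set of nodes. Then*
$$\sum_Y\mathrm{wt}(Y\setminus Y_0)\lesssim n^{-\gamma s},$$
*where $Y$ ranges over the $b$-thin extensions of $Y_0$ in which at least $s$ gates of $Y\setminus Y_0$ read a node of $D$.*

*Proof.* Fix the number of new gates in each layer, and mark $s$ of their positions as having to read a node of $D$. There are $2^{O(d)}$ ways to do this. Now choose the new gates from the top down. A new gate in layer $\ell$ is a child of one of at most $b$ gates already chosen, so its possible choices have total weight at most $bw_{\ell+1}q_\ell=O(\log n)$. For a marked position, Lemma 3.3(3) improves this to $b^2\rho w_{\ell+1}q_\ell=O(n^{-\gamma}\log^3n)$. Multiply these $O(d)$ bounds. □

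We turn to the values of the gates. Put $\xi=n^{-\gamma/5}$. Let $(z_u)$ be a family of Boolean functions indexed by the gates of a layer $1\le\ell<d$. It is *dispersed* if all but an $\exp(-n^{\Omega(1)})$ fraction of pairs $(x,x')$ satisfy
$$\big|\mathbf E_u\,z_u(x)-q_\ell\big|\le\xi q_\ell\qquad\text{and}\qquad\mathbf E_u\,z_u(x)z_u(x')\le\xi q_\ell,$$
where $u$ is uniform in the layer. A *version* of the circuit is either the circuit itself or the circuit with one gate forced to $0$.

**Lemma 3.5.** *Fix a constant $b$. Except with negligible probability, the following holds for every version, every set $U$ of at most $b$ variables, and every layer $1\le\ell<d$. The family $z_u(x)=\max_{y\in[x]_U}u(y)$ is dispersed, and it remains so if any $b$ of its members are replaced by $0$.*

*Proof.* Fix the version and $U$. Fix $x,x'$ such that each of the four values of $(x_i,x_i')$ occurs for $n/4\pm n^{3/4}$ indices $i$. This excludes an $\exp(-\Omega(\sqrt n))$ fraction of pairs.

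In a given layer, call a gate *certain* for $x$ if it is $1$ throughout $[x]_U$, and *possible* for $x$ if it is $1$ somewhere on $[x]_U$. Say that layer $\ell$ has *error* at most $\varepsilon$ if the following two conditions hold.

- For each of $x$ and $x'$, the certain gates have density at least $(1-\varepsilon)q_\ell$ and the possible gates have density at most $(1+\varepsilon)q_\ell$.
- The gates possible for both have density at most $\varepsilon q_\ell$.

Drawing the literals of a term one at a time shows that it is certain, or possible, with probability $(1\pm O(kn^{-1/4}))q_1$. It is possible for both points with probability $O(q_1^2)$.

Suppose that layer $\ell-1$ has error at most $\varepsilon\le\xi$, and write $q=q_{\ell-1}$ and $w=w_\ell$. A gate of layer $\ell$ is certain if its wires miss all possible gates. It is possible only if they miss all certain gates. Since $wq=O(\log n)$, the probabilities of being certain, possible, and possible for both are respectively
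$$\begin{aligned}
&\text{at least }(1-(1+\varepsilon)q)^w\ge(1-O(\varepsilon\log n))q_\ell,\\
&\text{at most }(1-(1-\varepsilon)q)^w\le(1+O(\varepsilon\log n))q_\ell,\\
&\text{at most }(1-(2-3\varepsilon)q)^w=O(q_\ell^2).
\end{aligned}$$

The gates of a layer are independent given the layers below, and $m_\ell q_\ell\ge\alpha n^\gamma$. So each density is within $n^{-\gamma/4}q_\ell$ of its conditional mean, except with probability $\exp(-\Omega(n^{\gamma/2}))$. Changing $O(1)$ gates changes a density by $O(n^{-\gamma})q_\ell$. By induction, every layer below the root has error at most $(O(\log n))^dn^{-\gamma/4}\le\xi/2$, except with probability $\exp(-n^{\Omega(1)})$.

Markov's inequality turns this bound for a fixed pair into a bound on the fraction of bad pairs. A union bound over versions and sets $U$ finishes the proof. □

The next lemma describes the effect of fresh wires on a set of inputs, even a very small set. Put $\eta=\exp(-\ln^2n)$.

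**Lemma 3.6.** *Let $(z_u)$ be a dispersed family on layer $\ell$, let $q=q_\ell$, and let $E\subseteq\{0,1\}^n$ be fixed. Let $u_1,\dots,u_W$ be independent uniform gates of layer $\ell$, where $W=O(w_{\ell+1})$. Put*
$$E_s=\{x\in E:z_{u_1}(x)=\dots=z_{u_s}(x)=0\}.$$
*Each of the following holds except with negligible probability.*

*(a) $\Pr[E_s]\le2(1-q)^s\Pr[E]+\eta$ for all $s\le W$.*

*(b) Suppose that $\Pr[E]\ge n^{-O(d)}$, and that $\Pr[z_u=1\mid E]\le\Lambda q$ for all $u$, where $1\le\Lambda\le n^{o(1)}$. Then $\Pr[E_W]\ge\frac12(1-q)^W\Pr[E]$.*

*Proof.* (a) We may assume $\Pr[E]\ge\eta$. Let $\tau=\lceil\ln^2n\rceil$, and draw $x^1,\dots,x^\tau$ independently from $E$. Let $\phi$ be the fraction of $u$ such that $z_u(x^i)=1$ for some $i$. By dispersion and inclusion–exclusion, $\phi\ge\tau q-2\tau^2\xi q$ except with probability $\tau^2\eta^{-2}\exp(-n^{\Omega(1)})=\exp(-n^{\Omega(1)})$. Therefore
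$$\mathbf E\big[\Pr[E_s\mid E]^\tau\big]=\mathbf E\,(1-\phi)^s\le e^{-s\tau q+o(1)}+\exp(-n^{\Omega(1)})=(1+o(1))(1-q)^{s\tau}.$$
Here we used $sq=O(\log n)$ and $s\tau q^2=o(1)$. By Markov's inequality, (a) fails for a given $s$ with probability $O(2^{-\tau})$.

(b) Apply (a) to each set $E\cap\{z_u=1\}$. Except with negligible probability,
$$\Pr[E_s\cap\{z_u=1\}]\le3\Lambda q(1-q)^s\Pr[E]\quad\text{for all }u\tag{3.1}$$
at every time $s$. Call time $s$ *regular* if (3.1) holds at $s$ and $\Pr[E_s]\ge\frac12(1-q)^s\Pr[E]$. This is determined by $u_1,\dots,u_s$.

Let $\pi_s=\Pr[z_{u_{s+1}}=1\mid E_s]$, so that $\Pr[E_{s+1}]=(1-\pi_s)\Pr[E_s]$. At a regular time, $0\le\pi_s\le6\Lambda q$ for every choice of $u_{s+1}$. By dispersion, the mean of $\pi_s$ over this choice is at most $(1+2\xi)q$.

Since $W\Lambda^2q^2\le n^{-\gamma+o(1)}$, the Azuma bound shows that, except with negligible probability, the deviations of $\pi_s$ from its conditional mean at regular times have all partial sums at most $1/10$. In that case, if times $0,\dots,s-1$ are regular, then
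$$\ln\Pr[E_s\mid E]\ge-\sum_{i<s}(\pi_i+\pi_i^2)\ge-sq-\tfrac1{10}-o(1),$$
so time $s$ is regular too. By induction, time $W$ is regular. □

We can now state the near-independence property. Fix a set $Y$ of gates and a set $U$ of variables. A term in $Y$ is *quiet* at $x$ if all of its children on variables outside $U$ are $0$ at $x$. A higher gate in $Y$ is *quiet* at $x$ if all of its children outside $Y$ are $0$ at $x$.

**Lemma 3.7.** *Fix a constant $b$. With probability $1-O(1/n)$, the following hold for every $b$-thin set $Y$ of gates and every set $U$ of at most $b$ variables.*

*(a) In every version,*
$$\Pr_x[\text{each gate of }Y\text{ is quiet at some point of }[x]_U]\le2^{O(d)}\,\mathrm{wt}(Y).$$

*(b) In the circuit itself, if no two terms of $Y$ share a variable, then for every assignment $y$ to $U$,*
$$\Pr_x[x_U=y\text{ and each gate of }Y\text{ is quiet throughout }[x]_U]\ge2^{-O(d)}\,\mathrm{wt}(Y).$$

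*Proof.* Assume that no two terms share $r_0$ variables. Every other failure below has negligible probability, and there are $n^{O(d)}$ cases, so it suffices to treat one case. We expose the wiring from the bottom up. The hypotheses of Lemma 3.6 will always depend only on wires already exposed.

(a) For each $v\in Y$, specify the subset $B_v\subseteq U$ of variables to be flipped in $x$ to reach a point where $v$ is quiet. There are $2^{O(d)}$ choices. If $Y$ has $e$ terms, their being quiet constrains at least $ek-O(1)$ variables, and so has probability $O(q_1^e)$.

Add the conditions for the remaining gates $v$ one at a time, in order of layer. Apply Lemma 3.6(a) to the wires of $v$, with $E$ the event so far. Take $z_u(x)=u(x\oplus B_v)$ for $u\notin Y$, and $z_u=0$ for $u\in Y$. This family is dispersed by Lemma 3.5 for the empty set of variables, since flipping $B_v$ preserves the uniform distribution. Each step multiplies the bound by $2q_{\mathrm{layer}(v)}$ and adds $\eta$. The additive terms are absorbed because $\mathrm{wt}(Y)\ge n^{-O(d)}$.

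(b) Let $Y_\ell$ be the part of $Y$ in layers at most $\ell$, and let $E^\ell$ be the event in (b) for $Y_\ell$. We show by induction that $\Pr[E^\ell]\ge2^{-b-\ell}\mathrm{wt}(Y_\ell)$. This is clear for $\ell=1$.

On layer $\ell<d$, let $z_u(x)=\max_{x'\in[x]_U}u(x')$ for $u\notin Y$, and $z_u=0$ for $u\in Y$. Part (a), with $b+1$ in place of $b$ and applied to $Y_\ell\cup\{u\}$, gives $\Pr[z_u=1\mid E^\ell]\le2^{O(d)}q_\ell$. Apply Lemma 3.6(b) to $E^\ell$ and to all the wires of the gates of $Y$ in layer $\ell+1$. If there are $e$ such gates, it gives $\Pr[E^{\ell+1}]\ge\frac12q_{\ell+1}^e\Pr[E^\ell]$. □

Call the circuit *well-behaved* if it satisfies the conclusions of Lemma 3.3, and those of Lemma 3.7 with $b=2M+2$. The rest of the analysis concerns a fixed well-behaved circuit.

### 3.3 Identifying co-occurring gates

Two nodes of the same layer are *compatible* if they are distinct and, in layers $0$ and $1$, have no variable in common. A set of live nodes in one layer is *separated* if its members are pairwise compatible and, in layer $1$, no live term shares variables with $r_0$ or more of them.

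A *test* in layer $\ell<d$ is a pair $(A,J)$ of subsets of that layer. Here $A$ is separated and $1\le|A|\le M$. The set $J$ is either empty or consists of one live node compatible with every member of $A$.

A *harness* for $(A,J)$ is a family $H$ of disjoint paths $H_a$, one for each $a\in A$, where $H_a$ descends from $a$ to a literal. Writing $A_i$ for the set of their nodes in layer $i$, we require:

- **(H1)** Each gate of $A_i$ reads exactly one member of $A_{i-1}$, and a gate in $J$ reads no node of $H$.
- **(H2)** Each $A_i$ is separated.
- **(H3)** For $i<\ell$, no live gate reads $r_0$ or more members of $A_i$.

For $\ell=0$ the only harness is $A$ itself.

We will twice use the following consequence of Lemma 3.3. Let $u$ be a uniform element of $C(v)$, where $v$ is in layer $i\ge2$. For any other gate $v'$ of layer $i$, and any term $T$,
$$\Pr[u\in C(v')]\le2\rho,\qquad\text{and if }i=2,\quad\Pr[u\text{ shares a variable with }T]\le2k\rho.\tag{3.2}$$
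Note also that $n^c(k\rho)^{r_0}=O(1/n)$.

**Lemma 3.8.** *For every test in layer $\ell$, the harnesses satisfy $q_\ell^{|A|}\lesssim\sum_H\mathrm{wt}(H)\lesssim q_\ell^{|A|}$.*

*Proof.* This is trivial for $\ell=0$, so let $\ell\ge1$. Given $A_i$ with $i\ge2$, choose an independent uniform child of each member. By (3.2) and a union bound, the chosen children are distinct and satisfy (H1)–(H3), except with probability $O(k\rho+n^c(k\rho)^{r_0})=o(1)$. Given a separated $A_1$, every choice of children is allowed. So the number of harnesses is within a factor $2^{O(d)}$ of $\prod_{i=1}^\ell w_i^{|A|}$. Each has weight $\prod_{i=1}^\ell q_i^{|A|}$, and Lemma 3.2 finishes the proof. □

Let $U$ be the set of variables at the bottom of $H$. We call $H$ *open* at $x$ if, throughout $[x]_U$, every gate of $H$ has all of its children outside $H$ equal to $0$. In that case each $a\in A$ agrees on $[x]_U$ with its own variable or with the negation of that variable.

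Let $N(x)$ be the number of sets $U$ with the following two properties: some harness with variable set $U$ is open at $x$, and the node in $J$, if there is one, equals $1$ throughout $[x]_U$. Our statistic is
$$Z(A,J)=\mathbf E_x[f(x)\psi(x)],\qquad\text{where}\quad\psi(x)=q_\ell^{-|A|-|J|}\,(-1)^{\sum_{a\in A}a(x)}\,N(x).$$
The function $\psi$ depends only on the live part of layers $0,\dots,\ell$.

We first show that $\psi$ has little correlation with the output unless a few gates read most of $A$.

**Lemma 3.9.** *Let $(A,J)$ be a test in layer $\ell$. Let $f_0$ be the output of the circuit, possibly with one gate of layer $\ell+1$ forced to $0$. Suppose that every collection of at most $r_1$ live, unforced gates leaves more than $r_0r_1$ members of $A$ unread. Then $|\mathbf E[f_0\psi]|\lesssim n^{-c-2}$.*

*Proof.* The inputs at which a given $U$ is counted by $N$ form a union of subcubes $[x]_U$. On each of them the sign of $\psi$ is the parity of $U$ or its negation. So the contribution of the subcube vanishes unless $f_0$, restricted to it, depends on every variable of $U$. Hence
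$$|\mathbf E[f_0\psi]|\le q_\ell^{-|A|-|J|}\sum_H\Pr[B_H],$$
where $B_H$ is the event that $H$ is open, the node in $J$ (if any) is $1$ throughout $[x]_U$, and $f_0$ depends on all of $U$ on $[x]_U$. By Lemma 3.8 it suffices to prove
$$\Pr[B_H]\lesssim n^{-c-2}q_\ell^{|J|}\mathrm{wt}(H).\tag{3.3}$$

Suppose that $B_H$ occurs. For each $a\in A$, take two points of $[x]_U$ that differ only in the variable of $H_a$ and at which $f_0$ differs. A gate that differs at these points has a child that differs. We thus obtain a path $R_a$ from the root down to a literal on that variable. Every gate of $R_a$ is live and unforced, and equals $1$ at one of the two points.

Let $e_a$ be the lowest gate of $R_a$ that is not on $H_a$. It reads a node of $H_a$, so it lies in a layer at most $\ell+1$, and by (H1) it is not on $H$. By (H3), a gate in a layer at most $\ell$ equals $e_a$ for fewer than $r_0$ values of $a$. If there were at most $r_1$ distinct gates $e_a$, those in layer $\ell+1$ would therefore read all but at most $r_0r_1$ members of $A$. This is excluded by hypothesis, so there are at least $r_1+1$ of them.

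Let $Y_0$ consist of the root and the gates of $H\cup J$. Let $Y$ consist of $Y_0$ and the gates of all the paths $R_a$. Then $Y$ is a $(2M+2)$-thin extension of $Y_0$, and at least $r_1-1$ gates of $Y\setminus Y_0$ read a node of $H$. In the version computing $f_0$, every gate of $Y$ is quiet somewhere on $[x]_U$. Summing Lemma 3.7(a) over all such $Y$ by means of Lemma 3.4 gives
$$\Pr[B_H]\lesssim\mathrm{wt}(Y_0)\,n^{-\gamma(r_1-1)},$$
which implies (3.3). □

A gate is *pivotal* at $x$ if forcing it to $0$ and forcing it to $1$ give different outputs. We next bound the contribution of a common parent from below. A single path to the root would only give $n^{-O(d)}$, so we use all paths together.

**Lemma 3.10.** *Let $(A,J)$ be a test in layer $\ell$, and let $g$ be a live gate with $A\subseteq C(g)$ and $J\cap C(g)=\emptyset$. Then*
$$\Pr_x[N(x)\ge1,\ g(x)=1,\text{ and }g\text{ is pivotal}]\gtrsim n^{-c}q_\ell^{|A|+|J|}.$$

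*Proof.* Let $H$ be a harness, let $P$ be a path from $g$ up to the root, and let $Y$ be the set of gates in $H\cup J\cup P$. No two terms of $Y$ share a variable. Let $F_{H,P}$ be the event of Lemma 3.7(b), with $U$ and $y$ chosen as follows.

- If $\ell\ge1$, then $U$ is the variable set of $H$, and $y$ is the assignment that makes all of $A$ equal to $0$ when $H$ is open.
- If $\ell=0$, then $U$ is the variable set of $A\cup J$. The assignment $y$ makes the literal in $J$, if any, equal to $1$, and makes the children of $g$ on $U$ equal to $0$. This is possible because $J\cap C(g)=\emptyset$.

On $F_{H,P}$ we have $N(x)\ge1$ and $g(x)=1$. Moreover, each gate of $P$ above $g$ has all of its children off $P$ equal to $0$.

We claim that forcing $g$ to $0$ changes every gate of $P$, so that $g$ is pivotal. Each layer is a nonincreasing function of the previous one, so all changes within a layer are in the same direction. If a gate of $P$ rises to $1$, its parent on $P$ falls to $0$. If it falls to $0$, then no gate of its layer rises, and its parent on $P$ rises to $1$. This proves the claim.

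Let $X$ be the number of pairs $(H,P)$ for which $F_{H,P}$ occurs, and let $\Omega_0=\sum_{H,P}\mathrm{wt}(Y)$. By Lemmas 3.7(b), 3.8 and 3.3(4),
$$\mathbf EX\gtrsim\Omega_0=q_\ell^{|J|}\beta(g)\sum_H\mathrm{wt}(H)\gtrsim n^{-c}q_\ell^{|A|+|J|}.$$

If $F_{H,P}$ and $F_{H',P'}$ both occur, then every gate of $Y\cup Y'$ is quiet at $x$, relative to $Y\cup Y'$ and $U\cup U'$. By Lemma 3.7(a) this has probability $\lesssim\mathrm{wt}(Y\cup Y')$. The set $Y\cup Y'$ is a $(2M+2)$-thin extension of $Y$, because $Y$ contains the root and the gates of $A\cup J$. Each such extension arises from at most $2^{O(d)}k^M$ pairs $(H',P')$. Lemma 3.4 with $s=0$ now gives $\mathbf EX^2\lesssim\Omega_0$. Hence $\Pr[X>0]\ge(\mathbf EX)^2/\mathbf EX^2\gtrsim\Omega_0$. □

Call $A$ *good for* a live gate $g$ if $A$ is a separated subset of $C(g)$ with $r\le|A|\le M$, and no other live gate reads $r_0$ or more members of $A$. Put $\theta=n^{-c-1}$.

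**Theorem 3.11.** *In a well-behaved circuit, every test $(A,J)$ satisfies the following.*

1. *Suppose that $A$ is good for $g$. If $J$ contains a child of $g$, then $|Z(A,J)|\le\theta/4$. Otherwise $|Z(A,J)|\ge2\theta$.*
2. *If $|A|=M$ and $|Z(A,J)|>\theta/4$, then some live gate reads at least $h$ members of $A$.*

*Proof.* (1) Let $f_0$ and $f_1$ be the outputs with $g$ forced to $0$ and to $1$. Then
$$Z(A,J)=\mathbf E[f_0\psi]+\mathbf E[g\,(f_1-f_0)\,\psi].$$
Any $r_1$ live gates other than $g$ read fewer than $r_0r_1$ members of $A$, and $|A|\ge2r_0r_1$. By Lemma 3.9, the first summand is at most $\theta/4$ in absolute value.

In the second summand, $f_1-f_0$ is either everywhere nonnegative or everywhere nonpositive. Also $\psi\ge0$ wherever $g=1$, since all members of $A$ are then $0$. So there is no cancellation. If $J$ contains a child of $g$, then $gN$ is identically zero and the summand vanishes. Otherwise Lemma 3.10 shows that its absolute value is $\gtrsim n^{-c}$, and hence at least $3\theta$.

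(2) If every live gate reads fewer than $h$ members of $A$, then any $r_1$ of them leave more than $r_1h\ge r_0r_1$ members unread. Apply Lemma 3.9 with no gate forced. □

### 3.4 Forming a hypothesis from co-occurring gates

The learner cannot tell in advance which sets are good, and sets that are not good may give misleading values of $Z$. We deal with this by voting.

**Lemma 3.12.** *Let $g$ be live and let $s\in\{r,M\}$. All but an $O(k\rho)$ fraction of the $s$-subsets of $C(g)$ are good for $g$. Any given node of the layer below $g$ is compatible with a $1-o(1)$ fraction of $C(g)$.*

*Proof.* If $g$ is a term, all $s$-subsets are good by Lemma 3.3(2), and a literal is incompatible with at most one of the $k$ children. Otherwise, draw $s$ children independently. A repetition has probability $O(n^{-\gamma})$. By (3.2), the other requirements fail with probability $O(k\rho+n^c(k\rho)^{r_0})=O(k\rho)$. The last assertion follows from (3.2) and Lemma 3.3(1). □

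The algorithm has stages $\ell=0,\dots,d-1$. Stage $\ell$ starts with the live part of layers $0,\dots,\ell$. Writing $w=w_{\ell+1}$, it proceeds as follows.

- **Estimate.** Using fresh examples, estimate $Z(A,J)$ to within $\theta/2$ for every test in layer $\ell$. Call a test *heavy* if its estimate has absolute value at least $\theta$.
- **Propose.** For each $r$-set $K$ of live nodes of layer $\ell$, let $I(K)$ be the set of $j$ such that $(K,\{j\})$ is a test and is not heavy. Let $S(K)$ be the set of nodes that lie in $I(K')$ for more than half of the $r$-subsets $K'$ of $I(K)$. If $|I(K)|<r$, put $S(K)=\emptyset$.
- **Verify.** Create one gate for each distinct proposed set $S=S(K)$ that meets the following conditions, and make $S$ its set of children.
  - (V1) $w/2\le|S|\le w$.
  - (V2) $(A,\emptyset)$ is a heavy test for at least half of the $M$-subsets $A$ of $S$.
  - (V3) $S(K')=S$ for all but at most an $n^{-\gamma/2}$ fraction of the $r$-subsets $K'$ of $S$.

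The algorithm aborts if a stage creates more than $n^c$ gates.

**Lemma 3.13.** *Suppose that the circuit is well-behaved and all estimates are accurate. Then the sets accepted in stage $\ell$ are exactly the sets $C(g)$ for the live gates $g$ of layer $\ell+1$.*

*Proof.* Let $K$ be an $r$-set that is good for $g$. By Theorem 3.11(1), $I(K)$ consists of the children of $g$ that are compatible with every member of $K$. By Lemma 3.12 this is a $1-o(1)$ fraction of $C(g)$. So for each live node $j$ of layer $\ell$, a $1-o(1)$ fraction of the $r$-subsets $K'$ of $I(K)$ are good for $g$ and have all their members compatible with $j$. For these, $j\in I(K')$ if and only if $j\in C(g)$. Thus
$$S(K)=C(g)\quad\text{whenever }K\text{ is good for }g.\tag{3.4}$$
In particular $C(g)$ is proposed. It satisfies (V1) by Lemma 3.3(1). It satisfies (V2) and (V3) by Lemma 3.12, Theorem 3.11(1) and (3.4).

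Conversely, let $S$ be accepted. By (V2), Theorem 3.11(2) and averaging, there is a live gate $g$ that reads at least $h$ members of $A$ for at least an $n^{-c}/2$ fraction of the $M$-subsets $A$ of $S$. In particular $g$ reads at least $h\ge r$ members of $S$.

Suppose first that $\ell\ge1$, and let $\phi=|S\cap C(g)|/|S|$. A random $M$-subset of $S$ has at least $h$ members in $C(g)$ with probability at most $2^M\phi^h$. Hence $\phi=\Omega(n^{-c/h})$. The fraction of $r$-subsets of $S$ that lie in $C(g)$ is therefore
$$\Omega(\phi^r)=\Omega(n^{-\gamma/4}).$$
By Lemma 3.12 and (V1), those that lie in $C(g)$ but are not good for $g$ make up only an $O(k\rho)$ fraction of all $r$-subsets of $S$. By (V3), some $K$ that is good for $g$ has $S(K)=S$. Now (3.4) gives $S=C(g)$.

Suppose next that $\ell=0$. Then $|S|\le k$, so (V3) forces $S(K)=S$ for every $r$-subset $K$ of $S$. Each such $K$ is separated, since otherwise $I(K)$ would be empty. Choose $K$ among the members of $S$ read by $g$, and let $K^*$ be the set of children of $g$ on the same variables. Then $K^*$ is good for $g$, and $Z(K,\{j\})=\pm Z(K^*,\{j\})$ for every $j$ on another variable. By Theorem 3.11(1), $I(K)=I(K^*)$. Hence $S=S(K)=S(K^*)=C(g)$. □

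This yields our main result.

**Theorem 3.14.** *Fix $c\ge1$, $0<\gamma\le1$ and $0<\alpha\le1/2$, and let $d=o(\log n/\log\log n)$. Draw a depth-$d$ circuit with interesting parameters from the monotone or the non-monotone model. For $n$ sufficiently large and any $0<\delta\le1/2$, the algorithm reconstructs the circuit from uniform random examples with probability at least $1-O(1/n)-\delta$. Its running time is $n^{O(c^5/\gamma^4)}\log(1/\delta)$, where the constant in the exponent is absolute.*

*Proof.* The circuit is well-behaved with probability $1-O(1/n)$. Distinct gates then have distinct sets of children, by Lemma 3.3(1) and (2). Given accurate estimates, correctness follows from Lemma 3.13 by induction on $\ell$.

There are $n^{O(cM)}$ tests in each stage. To evaluate $N(x)$, enumerate the at most $n^M$ sets $U$ and evaluate the known gates on $[x]_U$. Each condition defining an open harness involves at most two consecutive sets $A_i,A_{i-1}$. So the existence of an open harness with variable set $U$ is a reachability question in a layered graph whose vertices are $|A|$-subsets of the layers. This graph has size $n^{O(cM)}$.

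By Lemma 3.2, $|\psi|\le n^{M+c(M+1)}$. The Chernoff bound shows that $n^{O(cM)}\log(1/\delta)$ examples make all estimates accurate with probability at least $1-\delta$. Proposing and verifying take time $n^{O(cM)}$. Finally, $M=O(c^4/\gamma^4)$. □

## 4 Talagrand DNF

We now consider the monotone model of [12] with $n=k^2$ variables and $t\le2^k$ terms. Thus $f=T_1\vee\dots\vee T_t$, where each $T_i$ is the AND of an independent uniform set of $k$ variables. Lee [14] calls these *Talagrand DNF* formulas when $t=2^k$. Enumerating all possible terms takes time $2^{\Theta(k\log k)}$. Co-occurrence of constant-size sets gives no information, since every such set typically lies in many terms.

We identify a set of variables with its AND, and write $\hat f(A)=\mathbf E[f(x)\prod_{i\in A}(2x_i-1)]$. Asymptotics in this section refer to $k\to\infty$.

### 4.1 Properties of random Talagrand DNF

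**Lemma 4.1.** *With probability $1-o(1)$, the terms are distinct and every $k$-set $S$ satisfies*
$$\Pr_x[S\text{ is true and every }T_i\ne S\text{ is false}]\ge2^{-5k}.$$

*Proof.* Two terms coincide with probability at most $4^k/\binom nk=o(1)$. Fix $S$ and let $X_i=2^{-|T_i\setminus S|}$. Then
$$\mathbf EX_i=2^{-k}\sum_{B\subseteq S}\Pr[B\subseteq T_i]\le2^{-k}(1+k/n)^k\le e2^{-k}.$$
By the Chernoff bound, $\sum_iX_i\ge2k$ with probability at most $(e^2/2k)^{2k}$. There are at most $(ek)^k$ sets $S$, so with probability $1-o(1)$ this happens for none of them.

Harris's inequality [10] states that decreasing events are positively correlated under a product distribution. Given that $S$ is true, all terms $T_i\ne S$ are therefore false with probability at least $\prod_{T_i\ne S}(1-X_i)$. Each $X_i$ in this product is at most $1/2$, so the product is at least $4^{-\sum_iX_i}\ge2^{-4k}$. □

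Put $\kappa=2^{-5k-1}$, and let $s$ be the least integer with $\binom ns\ge2^{13k}$. For large $k$ we have $s\le k$, since $\binom nk\ge k^k$. By minimality, $\binom ns\le n2^{13k}$.

**Lemma 4.2.** *With probability $1-o(1)$, every subset $A$ of a term with $|A|\ge s$ has $\hat f(A)\ge\kappa$.*

*Proof.* Let $f_i$ be the OR of the terms other than $T_i$. For $A\subseteq T_i$,
$$\hat f(A)=\hat f_i(A)+\Pr[T_i=1,\ f_i=0].$$
Under the conclusion of Lemma 4.1, the last probability is at least $2\kappa$.

By Parseval's identity, at most $\kappa^{-2}$ coefficients of $f_i$ exceed $\kappa$ in absolute value. List the variables of $T_i$ in random order. Any fixed set of $a$ positions, where $s\le a\le k$, holds a uniform $a$-set that is independent of $f_i$. The coefficient of $f_i$ on this set exceeds $\kappa$ in absolute value with probability at most $\kappa^{-2}2^{-13k}=4\cdot2^{-3k}$. Take a union bound over the at most $4^k$ choices of a term and a set of positions. □

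### 4.2 Reconstructing the formula

**Theorem 4.3.** *There is an algorithm that runs in time $2^{O(k)}$ and, with probability $1-o(1)$ over $f$ and the uniform random examples, outputs exactly the terms of $f$.*

*Proof.* Estimate $\hat f(A)$ to within $\kappa/4$ for all $s$-sets $A$, and keep those whose estimate is at least $\kappa/2$. Extend each kept set by one variable in all possible ways, and filter in the same manner. Repeat until the sets have size $k$. By Parseval's identity, at most $16/\kappa^2$ sets are kept at each size. By Lemma 4.2, the final list contains every term.

Now discard each set on the list that is true on some negative example. No term is discarded. By Lemma 4.1, each example discards a given non-term with probability at least $2^{-5k}$. So $2^{O(k)}$ examples suffice, with probability $1-o(1)$, both for the estimates and for discarding every non-term. □

## 5 Future work

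Theorem 3.14 needs fan-ins that are polynomially large and polynomially smaller than the width of the layer below. Circuits of constant fan-in and logarithmic depth are a natural next case, as are densely wired circuits. Our depth limit arises because the estimates lose a polylogarithmic factor in each layer, and we do not know what happens at greater depth.

We also use the fact that all paths from a gate to the output have the same sign. With random negations on internal wires, for instance in random threshold circuits, different paths can cancel. An anti-concentration argument would then have to replace Lemma 3.10. Finally, Theorem 4.3 leaves the worst-case form of Lee's problem open.

## References

[1] H. Aizenstein and L. Pitt: On the learnability of disjunctive normal form formulas. *Machine Learning*, 19:183–208, 1995.

[2] N. Alon and J. Spencer: *The Probabilistic Method*. Wiley, 2000.

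[3] D. Angluin, J. Aspnes, J. Chen, and Y. Wu: Learning a circuit by injecting values. *Journal of Computer and System Sciences*, 75(1), 2009.

[4] S. Arora, A. Bhaskara, R. Ge, and T. Ma: Provable bounds for learning some deep representations. In *Proc. ICML*, 2014.

[5] S. Arunachalam, Q. Huang, and M. Sinha: Learning random quantum circuits and the emergence of pseudorandomness. arXiv:2609.39821, 2026.

[6] A. Daniely, N. Srebro, and G. Vardi: Most neural networks are almost learnable. In *Proc. NeurIPS*, 2023.

[7] A. Daniely and G. Vardi: From local pseudorandom generators to hardness of learning. In *Proc. COLT*, 2021.

[8] M.-H. Foroughmand-Araabi and S. Goliaei: Non-evolvability of monotone DNF under the uniform distribution. arXiv:2611.39749, 2026.

[9] S. Goldman, M. Kearns, and R. Schapire: Exact identification of read-once formulas using fixed points of amplification functions. *SIAM Journal on Computing*, 22(4), 1993.

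[10] T. Harris: A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philosophical Society*, 56:13–20, 1960.

[11] J. Jackson, H. Lee, R. Servedio, and A. Wan: Learning random monotone DNF. *Discrete Applied Mathematics*, 159(5):259–271, 2011.

[12] J. Jackson and R. Servedio: On learning random DNF formulas under the uniform distribution. *Theory of Computing*, 2:147–172, 2006.

[13] M. Kharitonov: Cryptographic hardness of distribution-specific learning. In *Proc. STOC*, 1993.

[14] H. Lee: Learning Talagrand DNF formulas (open problem). In *Proc. COLT*, 2010.

[15] N. Linial, Y. Mansour, and N. Nisan: Constant depth circuits, Fourier transform, and learnability. *Journal of the ACM*, 40(3):607–620, 1993.

[16] R. Schapire: Learning probabilistic read-once formulas on product distributions. *Machine Learning*, 14, 1994.

[17] L. Sellie: Learning random monotone DNF under the uniform distribution. In *Proc. COLT*, 2008.

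[18] L. Sellie: Exact learning of random DNF over the uniform distribution. In *Proc. STOC*, 2009.
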